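# Every Linear Layer Counts in Hybrid Linear-Full Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recent language models replace most of their full attention layers by linear attention. Ye, He, Liao, Wu and Lu proved that, on sequential function composition, these linear layers cannot make up for missing full layers. This leaves open how much the linear layers contribute. We show that each of them can be worth one full layer. With logarithmic width, $L+1$ plain linear attention layers solve a composition task on $n$ tokens for which any $L$ layers, full or linear, need width $n^{1/(2L+2)}/\log n$. More generally, we determine the whole hierarchy of constant-depth hybrids of full and plain linear attention. One layout simulates another at subpolynomial width exactly when it arises from the other by inserting layers and turning linear layers into full ones. These results use no complexity assumption. They apply to networks with standard activations and polynomially bounded weights that must answer to polylogarithmically many bits. For arbitrary MLPs and a Boolean output, we separate four linear layers from three full layers.

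## 1 Introduction

A full attention layer [19] compares each token with all earlier ones, so its cost is quadratic in the length of the prompt. Linear attention [9], Mamba [8] and Gated DeltaNet [20] avoid this cost by carrying a state of fixed size. Hybrid models combine the two kinds of layer. Kimi Linear [10], for example, has three linear layers for each full one.

Ye, He, Liao, Wu and Lu [21] proved that something is lost in this exchange. Building on Chen, Peng and Wu [4], they showed that a task solved by $L+1$ small full layers is hard for $L-1$ full layers, even when $2^{3L^2}$ linear layers follow each of them. On that task the linear layers add little. One may then ask: *is the power of a hybrid essentially determined by its number of full layers?*

We show that it is not. The number of linear layers and the position of each one matter as well, and we determine exactly when one arrangement of layers can do the work of another.

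### 1.1 Our result

A *layout* is a nonempty word over $\{\mathsf S,\mathsf F\}$ that lists the layers from first to last. The letter $\mathsf F$ stands for full attention and $\mathsf S$ for a linear (scan) layer. Write $u\preceq v$ if $v$ can be obtained from $u$ by inserting letters and changing letters $\mathsf S$ to $\mathsf F$.

Our main theorem concerns *$\Lambda$-regular* hybrids (Definition 2.2). Networks with the usual activations, polynomially bounded weights and non-expanding recurrences are regular with $\Lambda=\mathrm{poly}(n)$. A linear layer is *plain* if it has no gate or decay.

**Theorem 1.1.** *Fix layouts $u\not\preceq v$, where $u$ has $k$ letters and $r$ of them are $\mathsf S$. There is a constant $C_0$ such that the following hold for the task $u$-$\mathsf{Comp}$ (Definition 2.3) whenever its length $n$ is large enough.*

*(a) For every $p\le n/2$, an $n$-regular hybrid with layout $u$, plain linear layers and width $O(\log n)$ solves the task within error $2^{-p}$.*

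*(b) Every $\Lambda$-regular hybrid with layout $v$ and width at most $n^{1/(2k)}/\log n$ has error greater than $\Lambda^{-C_0\log^r n}$. It has such an error on some query for at least 99% of the input tables.*

For polynomial $\Lambda$, an accuracy of $\log^{r+2}n$ bits therefore separates the two layouts. The hybrid in (b) may use gated recurrences such as those of Mamba and DeltaNet. For plain layers the converse is elementary.

**Proposition 1.2.** *If $u\preceq v$, every hybrid with layout $u$, plain linear layers and width $w$ is simulated exactly by one with layout $v$ and width $2w$.*

So $\preceq$ is the complete simulation order for these hybrids. It has three consequences.

- **No layer can be saved.** For every layout of depth $k$, some task that it solves is hard for all layouts of depth $k-1$, even the one with only full layers. A $3{:}1$ hybrid with $L$ full layers can require $4L$ full layers to simulate.
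- **Every position matters.** Among layouts with $L$ full layers, let $a_0,\dots,a_L$ be the lengths of the runs of linear layers before, between and after them. These layouts are ordered coordinatewise in $(a_0,\dots,a_L)$. No constant number of extra linear layers in other runs compensates for one missing linear layer.
- **One nonlinear RNN layer beats any given depth.** A stack of linear layers is a single nonlinear recurrence. Hence, for every $L$, one RNN layer of logarithmic width solves a task that needs polynomial width in all regular hybrids of depth $L$.

Theorem 1.1 does not subsume the theorem of [21], which allows arbitrary MLPs and has a discrete output. In that model we prove the first consequence only for four linear layers.

**Theorem 1.3.** *With arbitrary MLPs, a three-layer full attention Transformer with $H$ heads of dimension $d$ and precision $p$ needs $Hdp=\Omega(n^{1/5})$ to solve forward composition (Definition 2.4). Four plain linear layers solve it with $Hdp=O(\log n)$.*

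*Table 1. Separations between layouts. Size means $Hdp$ for arbitrary MLPs and width for regular ones.*

| Easy for | Hard for | Size needed | MLPs | Reference |
|---|---|---|---|---|
| $L+1$ full | $L$ full | $n^{2^{-4L}}$ | arbitrary | [4] |
| $L+1$ full | $L-1$ full, each followed by $2^{3L^2}$ linear | $n^{2^{-4L-2}}$ | arbitrary | [21] |
| $L+1$ full | $L$ full and $O(1)$ linear | $\tilde\Omega(n^{1/(2L+2)})$ | regular | Theorem 1.1 |
| $L+1$ linear | any $L$ layers | $\tilde\Omega(n^{1/(2L+2)})$ | regular | Theorem 1.1 |
| $(\mathsf{SSSF})^L$ | any $4L-1$ layers | $\tilde\Omega(n^{1/(8L)})$ | regular | Theorem 1.1 |
| 4 linear | 3 full | $\Omega(n^{1/5})$ | arbitrary | Theorem 1.3 |

Our starting point is the task of [21] itself. It is solved by $L$ full layers once a single linear layer follows the first of them. The token $z_0$ reads $z_1(z_0)$, the linear layer hands this value to the last token, and the other $L-1$ layers make the remaining lookups. (The hypothesis $a_1\le1$ in their Appendix B must therefore be $a_1=0$, which is all that their main theorem needs.) Together with [4], this shows that one linear layer can save one full layer. Theorem 1.1 shows that such savings add up.

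### 1.2 Organization and overview

Section 2 defines the networks and tasks. Section 3 turns a regular hybrid into a protocol whose messages are rational functions. Section 4 proves a lower bound for these protocols and deduces Theorem 1.1(b). Section 5 proves the lower bound of Theorem 1.3. Appendix A gives the constructions, and Appendix B gives the approximation arguments.

### 1.3 Related work

**Transformer-RNN comparison.** Bhattamishra et al. [3] showed that one-layer Transformers need large size for bounded Dyck languages, which small RNNs recognize. For deeper Transformers, the state-tracking separations of [11, 12] assume $\mathsf{TC}^0\ne\mathsf{NC}^1$, and the unconditional one of Steifer [16] is at constant precision. Zubić et al. [22] proved that $L$-layer state-space models need a large state to compose $L+3$ functions given in forward order. Their lower bound does not allow full attention. For $u=\mathsf S^k$ our task is the multilinear extension of theirs, with tables of decreasing size, and our construction follows theirs.

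**Hybrid architectures.** Eitan, Yehudai and Maron [7] strengthened the bound of [21] for hybrids with one full layer. Cooper et al. [5] separated hybrids from pure models in parameter count and working memory. The closest result on layer order is by Cooper et al. [6], who separate orderings of recurrent and *windowed* layers. Their lower bounds require a short window, and they give only a constant-factor gap when the competing layout contains the required alternation pattern. We allow attention over the whole prompt and get an exponential gap in width in every case. Merrill et al. [11] ask whether repeated alternation adds power. For regular hybrids with a fixed number of full layers, Theorem 1.1 shows that it does.

**Techniques.** We take from [4, 21] the use of forgetful players whose blocks shrink along the prompt. Derivatives were used to bound real-valued communication by Abelson [1]. Our robust Jacobian criterion uses integration by parts along fibres, as in the Malliavin calculus [14]. Lemma 4.9 uses the maximum-volume argument familiar from barycentric spanners [2]. Replacing networks by rational maps follows Telgarsky [17], and Section 5 uses the conditioning argument of Raghavendra and Tan [15].

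## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Logarithms are to base 2. Unless stated otherwise, vectors carry the Euclidean norm and matrices the Frobenius norm. Hidden constants may depend on the layouts and on the constant $c$ of Definition 2.2.

A rational map has *degree* at most $\Delta$ if each coordinate is a quotient of polynomials of total degree at most $\Delta$. Substituting $a$ functions of degree $R$ into a map of degree $\Delta$ gives degree at most $a\Delta R$.

### 2.1 Full attention, linear attention and hybrids

In a network of width $w$, position $i$ holds a vector $x_i\in\mathbb R^w$. Initially this is the image of its token under an embedding map, which may depend on $i$.

A *full layer* has $H$ heads of dimension $d$, where $Hd\le w$. A head with matrices $Q,K,V$ computes
$$\frac{\sum_{t\le i}\exp(\langle Qx_i,Kx_t\rangle)\,Vx_t}{\sum_{t\le i}\exp(\langle Qx_i,Kx_t\rangle)}.$$
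The head outputs are concatenated into $y_i$, and $x_i$ is replaced by $g_i(x_i,y_i)$.

A *linear layer* computes states $h_0=0$ and
$$h_i=A_i(x_i)h_{i-1}+b_i(x_i)\in\mathbb R^w,$$
and replaces $x_i$ by $g_i(x_i,h_i)$. It is *plain* if $A_i\equiv I$. Kernel linear attention [9] is plain, with a state of dimension $H(d^2+d)$.

**Definition 2.1 (Hybrid).** A hybrid with layout $v$ applies layers of the types listed in $v$, each with its own maps. Its answer is the first coordinate of the final vector at the last position.

### 2.2 Regular networks

**Definition 2.2 (Regularity).** Fix any sufficiently large constant $c$, and let $\Lambda\ge n$. A map $f:\mathbb R^a\to\mathbb R^b$ is *$\Lambda$-regular* if, for every $t\ge\Lambda$, the following hold on the cube $[-t,t]^a$:

- $f$ is bounded by $t^c$ and is $t^c$-Lipschitz;
- $f$ is within $2^{-t}$ of a rational map of degree at most $t^c$ whose denominators do not vanish on the cube.

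A hybrid is *$\Lambda$-regular* if:

- its embeddings of numerical tokens and its maps $g_i,A_i,b_i$ are $\Lambda$-regular;
- its attention matrices and its embedding of the query token have entries in $[-\Lambda,\Lambda]$;
- all products of consecutive transition matrices have operator norm at most $\Lambda$.

Appendix B checks that the usual MLPs are regular. It also shows that rounding a regular hybrid to $p$ bits changes its answer by at most $\Lambda^{O(1)}2^{-p}$. We may therefore work over the reals, and the conclusions carry over to $p$-bit tokens and arithmetic.

### 2.3 Tasks

For $P\in[0,1]^D$, put
$$\mu(P)=\bigotimes_{a\in[D]}\bigl(1-P(a),\,P(a)\bigr)\in\mathbb R^{2^D}.$$
This is a probability vector. If $P$ is Boolean, it is the one-hot encoding of the address $P$.

**Definition 2.3 ($u$-$\mathsf{Comp}$).** Let $u=u_1\cdots u_k$, and let $q$ be a large power of two. Set $N_{k+1}=q$ and $N_1=1$. For $j=k,\dots,2$, set
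$$N_j=\begin{cases}q^{k+2-j}&u_j=\mathsf S,\\ q^{k+2-j}/N_{j+1}&u_j=\mathsf F.\end{cases}$$
For $j\in[k]$, let $D_j=\log N_{j+1}$ if $u_j=\mathsf S$, and let $D_j=N_{j+1}$ if $u_j=\mathsf F$.

The prompt lists tables $Z_j\in[0,1]^{D_j\times N_j}$ in the order $j=1,\dots,k$, with one entry per token. It ends with a query $a^*\in[D_k]$. Starting from $\phi_1=1$, define *pointers* $P_j$ and *feature vectors* $\phi_j$ by
$$P_j=Z_j\phi_j,\qquad \phi_{j+1}=\begin{cases}\mu(P_j)&u_j=\mathsf S,\\ P_j/D_j&u_j=\mathsf F.\end{cases}$$
The answer is $P_k(a^*)$.

Each $\phi_j\in\mathbb R^{N_j}$ is nonnegative with sum at most 1. Hence $\|\phi_j\|\le1$ and $P_j\in[0,1]^{D_j}$. A letter $\mathsf S$ passes a short address to the next table, while a letter $\mathsf F$ passes a long vector.

**Definition 2.4 (Forward composition).** The prompt lists $x\in[M_1]$ and then the tables of $f:[M_1]\to[M_2]$, $g:[M_2]\to[M_3]$ and $h:[M_3]\to\{0,1\}$, with one entry per token. It ends with a blank token. The answer is $h(g(f(x)))$. The sizes are chosen in Section 5.

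## 3 Rational communication model

We adapt the hybrid communication model of [21] in three ways. Messages are vectors of real numbers. A query is the vector of a single token. In a linear round all players speak at once, which is possible because affine maps compose [22].

> **The rational model with layout $v$, width $w$ and degree $\Delta$**
>
> **Settings.** There are $k+1$ players and $|v|$ rounds. Player $j\le k$ owns $m_j=D_jN_j$ tokens, and player $k+1$ owns $m_{k+1}=D_k$ tokens. After round $\ell$, token $i$ holds $x_i^{(\ell)}\in\mathbb R^w$. The state $X_j^{(\ell)}$ of player $j$ is the list of its tokens' vectors.
>
> **Input.** For $j\le k$, the state $X_j^{(0)}$ is a function of $Z_j$. The state $X_{k+1}^{(0)}$ is constant.
>
> **Communication.** Round $\ell$ is of one of two kinds.
>
> - If $v_\ell=\mathsf F$, player $j$ sends each token $i$ of a later player a *soft transcript* $\Pi^{(\ell)}_{j,i}(X_j^{(\ell-1)},x_i^{(\ell-1)})\in\mathbb R^{2w}$.
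> - If $v_\ell=\mathsf S$, player $j$ sends all later players one *linear transcript* $\Sigma_j^{(\ell)}(X_j^{(\ell-1)})\in\mathbb R^{w^2+w}$.
>
> Each player then computes its new state from its old state and the transcripts it received.
>
> **Output.** Player $k+1$ computes $\hat P\in\mathbb R^{D_k}$ from its final state.
>
> All these maps are rational of degree at most $\Delta$. Their denominators do not vanish at arguments that occur on valid inputs.

The state of a player never depends on later tables. We place no bound on the coefficients of the maps.

**Lemma 3.1.** *A $\Lambda$-regular hybrid with layout $v$ and width $w\le n$ yields a rational protocol with layout $v$, width $w$ and degree $\Lambda^{O(1)}$. For all tables and queries, $\hat P(a^*)$ is within $2^{-\Lambda}$ of the hybrid's answer.*

The proof is in Appendix B.

## 4 Rational communication lower bound

Throughout this section, the table entries are independent and uniform on $[0,1]$, and $n$ is large.

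**Theorem 4.1.** *Let $u\not\preceq v$, and let $k$ and $r$ be as in Theorem 1.1. Consider a rational protocol with layout $v$, width $w\le n^{1/(2k)}/\log n$ and degree $\Lambda^{O(1)}$, where $\Lambda\ge n$. For some $\varepsilon=\Lambda^{-O(\log^r n)}$,*
$$\Pr\bigl[\|\hat P-P_k\|_\infty\le\varepsilon\bigr]<1/100.$$

Since $2^{-\Lambda}\le\varepsilon/2$, this theorem and Lemma 3.1 imply Theorem 1.1(b).

### 4.1 Parameters and strategy

The proof runs backwards through the tables. Suppose that the later players have learned something precise about $P_j=Z_j\phi_j$. Then the messages of player $j$ must be sensitive to $Z_j$ in a direction $\lambda\phi_j^\top$. So the Jacobian of these messages reveals something precise about $\phi_j$. That Jacobian is determined by the messages of the earlier players, and their derivatives, *one round earlier*. Each table thus uses up a round.

We first record the sizes. For $j\in[2:k+1]$, induction gives $q\le N_j\le q^{k+2-j}$ and $m_j=O(q^{k+2-j}\log q)$. Also $m_1\le q^k$. If $k\ge2$, then $q^k\le n=O(q^k\log q)$. If $k=1$, then $u\not\preceq v$ forces $u=\mathsf F$ and $n=q+1$. In both cases every $N_j$ and $D_j$ is at most $n$, and
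$$w^2=o(q/\log q).\tag{1}$$
Define
$$(\kappa_j,\gamma_j)=\begin{cases}(1,\ \log n)&u_j=\mathsf S,\\ (D_j/4,\ 1)&u_j=\mathsf F.\end{cases}$$

**Notation.** An *extended* soft transcript consists of the value of $\Pi_{j,i}^{(\ell)}$ and its Jacobian with respect to the query $x_i^{(\ell-1)}$. It has $2w(w+1)$ entries. The Jacobian is used only in the analysis. For $j\in[k]$ and $\tau\in[0:|v|]$ we use the following objects.

- (Outgoing record $\mathcal M_j^\tau$) This lists the linear transcripts and extended soft transcripts sent by player $j$ in the first $\tau$ rounds.
- (View $\mathcal V_j^\tau$) This lists $Z_{j+1},\dots,Z_k$ and all linear and extended soft transcripts sent from players $1,\dots,j$ to players $j+1,\dots,k+1$ in the first $\tau$ rounds.
- (Gradient space $\mathcal R_j^\tau$) Regard the entries of $\mathcal M_j^\tau$ as functions of the input. Then $\mathcal R_j^\tau\subseteq\mathbb R^{D_j\times N_j}$ is the span of their gradients with respect to $Z_j$. It depends on the input, and $\mathcal R_j^0=\{0\}$.

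The number of rounds is constant, so each record is a rational function of the input of degree $\Lambda^{O(1)}$, with no poles on valid inputs. For $j\ge2$ we have $\kappa_jN_j\ge q^{k+2-j}/4$. Therefore (1) gives
$$\dim\mathcal R_j^\tau\le 2|v|\,w(w+1)\sum_{j'>j}m_{j'}\le \kappa_jN_j/2\qquad(j\ge2).\tag{2}$$

The next lemma describes how records and views determine one another.

**Lemma 4.2.**

*(i) The view $\mathcal V_j^\tau$ is a function of $\mathcal M_j^\tau$ and the tables other than $Z_j$.*

*(ii) For $j\ge2$ and $\tau\ge1$, the space $\mathcal R_j^\tau$ is a function of $\mathcal V_{j-1}^{\tau-1}$.*

*Both functions are Borel.*

*Proof.* (i) The states of the players before $j$ are determined by $Z_1,\dots,Z_{j-1}$. The states of the players after $j$ can then be computed round by round, reading the messages of player $j$ from $\mathcal M_j^\tau$. These states determine the entries of the view that are not already given.

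(ii) We claim that for every $\ell\le\tau-1$ and $j'\ge j$, the view $\mathcal V_{j-1}^{\tau-1}$ determines both $X_{j'}^{(\ell)}$ and $\partial X_{j'}^{(\ell)}/\partial Z_j$. This holds for $\ell=0$, because the view contains $Z_j,\dots,Z_k$.

Suppose it holds for $\ell-1$, and consider a transcript sent to player $j'$ by a player $b$ in round $\ell$.

- If $b\ge j$, its value and derivative follow from the hypothesis and the chain rule.
- If $b<j$, its value is in the view, and $X_b^{(\ell-1)}$ does not depend on $Z_j$. A linear transcript therefore has derivative zero. The derivative of a soft transcript is its Jacobian in the query, which is in the view, times $\partial x_i^{(\ell-1)}/\partial Z_j$, which is known.

Applying the chain rule to the state update proves the claim for $\ell$.

Finally, $\mathcal M_j^\tau$ is a fixed rational function of the states $X_{j'}^{(\ell)}$ with $j'\ge j$ and $\ell\le\tau-1$. So the view determines its derivative as well. All the computations above are rational, and taking a span is a Borel operation. ∎

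The induction maintains the following property.

**Definition 4.3 (Confinement).** For $j\in[k]$, the vector $\phi_{j+1}$ is *$(\eta,\pi)$-confined at time $\tau$* if there is a subspace $E\subseteq\mathbb R^{N_{j+1}}$ such that:

- $E$ is a Borel function of $\mathcal V_j^\tau$ and takes finitely many values;
- $\dim E\le N_{j+1}/2$ always;
- $\Pr[\operatorname{dist}(\phi_{j+1},E)\le\eta]\ge\pi$.

Say that round $\ell$ *can host* $u_j$ if $u_j=\mathsf S$ or $v_\ell=\mathsf F$.

**Lemma 4.4 (Main Lemma).** *There is a constant $C\ge1$ with the following property. Let $j\in[k]$, $s\ge1$ and $\pi>1/n$. Suppose that $\phi_{j+1}$ is $(\Lambda^{-2\gamma_j(s+C)},\pi)$-confined at time $\tau$. Let $\tau^*$ be the last round up to $\tau$ that can host $u_j$, or $0$ if there is none.*

*(i) If $j\ge2$, then $\phi_j$ is $(\Lambda^{-s},\pi-1/n)$-confined at time $\max(\tau^*-1,0)$.*

*(ii) If $j=1$, then $\tau^*\ge1$.*

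### 4.2 The initial step

**Lemma 4.5.** *If $\|\hat P-P_k\|_\infty\le\varepsilon$ with probability at least $\pi$, then $\phi_{k+1}$ is $(4n\varepsilon,\pi)$-confined at time $|v|$.*

*Proof.* The output $\hat P$ is a function of $\mathcal V_k^{|v|}$. Clip it to $[0,1]^{D_k}$ and round it to a finite grid of spacing at most $\varepsilon$. Let $E$ be spanned by the feature vector of the resulting point.

When the output is accurate, this point is within $2\varepsilon$ of $P_k$ in every coordinate. Both feature maps are 2-Lipschitz in the $\ell_1$ norm, so $\operatorname{dist}(\phi_{k+1},E)\le4D_k\varepsilon$. ∎

*Proof of Theorem 4.1 from Lemma 4.4.* Put $s_0=1$ and $s_j=2\gamma_j(s_{j-1}+C)$, so that $s_k=O(\log^r n)$. Let $\varepsilon=\Lambda^{-s_k-2}$, and suppose that the output is $\varepsilon$-accurate with probability at least $1/100$. By Lemma 4.5, $\phi_{k+1}$ is $(\Lambda^{-s_k},1/100)$-confined at time $|v|$.

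Apply Lemma 4.4 for $j=k,\dots,1$ with $s=s_{j-1}$, and call the resulting rounds $\tau_k^*,\dots,\tau_1^*$. Part (ii) gives $\tau_1^*\ge1$. Since $\tau_{j-1}^*\le\max(\tau_j^*-1,0)$, it follows that
$$1\le\tau_1^*<\dots<\tau_k^*\le|v|.$$
Round $\tau_j^*$ can host $u_j$ for every $j$. Thus $u\preceq v$, a contradiction. ∎

### 4.3 Inductive step

We now prove Lemma 4.4.

**Step 1: A robust Jacobian criterion.** Suppose that the value of a low-degree map places its argument near a hyperplane. We show that the normal of that hyperplane is usually almost spanned by the gradients of the map.

**Lemma 4.6.** *Let $\mathcal M:[0,1]^m\to\mathbb R^B$ be rational of degree at most $R\ge1$, with no poles. Let $\mathcal R(z)$ be the span of the gradients of its coordinates at $z$. Let $\nu\in\mathbb R^m$ and $\alpha\in\mathbb R$ be Borel functions of $\mathcal M(z)$, with $\|\nu\|\le1$. For uniform $z$ and all $\theta,\sigma>0$,*
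$$\Pr\bigl[\,|\langle\nu,z\rangle-\alpha|\le\theta\ \text{ and }\ \operatorname{dist}(\nu,\mathcal R(z))>\sigma\,\bigr]\le(2mR)^{O(1)}\,\theta/\sigma^2.$$

*Proof.* Take a point where the Jacobian of $\mathcal M$ has maximal rank. Let $J(z)$ consist of a set of its rows that form a basis of the row space at that point. Then $\det(JJ^\top)$ is a nonzero rational function, so it is nonzero almost everywhere. Wherever it is nonzero,
$$\Omega=I-J^\top(JJ^\top)^{-1}J$$
is the orthogonal projection onto $\mathcal R(z)^\perp$. If the maximal rank is zero, take $\Omega=I$. The entries of $\Omega$ lie in $[-1,1]$. By Cramer's rule they are rational of degree at most $R'=(2mR)^{O(1)}$.

We claim that every $C^1$ function $f$ on the cube satisfies
$$\bigl|\mathbb E[\Omega_{ab}\,\partial_bf]\bigr|\le(2+2R')\sup|f|\qquad(a,b\in[m]).\tag{3}$$
On almost every line parallel to axis $b$, the entry $\Omega_{ab}$ is a univariate rational function bounded by 1 outside finitely many points of $[0,1]$. Its singularities there are therefore removable. It is either constant or takes each value at most $R'$ times, so its total variation is at most $2R'$. Integrating by parts on each line gives (3).

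Suppose first that $\nu$ and $\alpha$ are smooth functions of $\mathcal M$. Put
$$G=\langle\nu,z\rangle-\alpha,\qquad f_a=\nu_a\,\theta\arctan(G/\theta).$$
The projection $\Omega$ annihilates the gradient of every smooth function of $\mathcal M$. Hence $\Omega\nabla\nu_a=0$ and $\Omega\nabla G=\Omega\nu$, which gives
$$\sum_{a,b}\Omega_{ab}\,\partial_bf_a=\frac{\|\Omega\nu\|^2}{1+G^2/\theta^2}.$$
Since $|f_a|\le2\theta$, inequality (3) yields
$$\mathbb E\left[\frac{\|\Omega\nu\|^2}{1+G^2/\theta^2}\right]\le4m^2(1+R')\,\theta.\tag{4}$$

Borel functions $\nu,\alpha$ are limits of smooth ones almost everywhere with respect to the law of $\mathcal M$, and the approximants can keep $\|\nu\|\le1$. The integrand in (4) is bounded and continuous in $(\nu,\alpha)$, so (4) holds in general. On the event in the lemma, the integrand exceeds $\sigma^2/2$. Markov's inequality completes the proof. ∎

**Step 2: Finding the feature vector in the gradient space.**

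**Definition 4.7.** A subspace $\mathcal R\subseteq\mathbb R^{D\times N}$ *$(\kappa,\delta)$-captures* a vector $\phi$ in the unit ball of $\mathbb R^N$ if some $\kappa$-dimensional subspace $U\subseteq\mathbb R^D$ satisfies
$$\operatorname{dist}(\lambda\phi^\top,\mathcal R)\le\delta\|\lambda\|\qquad\text{for all }\lambda\in U.$$

Let $E$ be the confining subspace in the hypothesis of Lemma 4.4, and set
$$\eta=\Lambda^{-2\gamma_j(s+C)},\qquad\theta=\Lambda\eta^{1/\gamma_j},\qquad\sigma=\Lambda^{-s-3}.$$
The goal of this step is to prove
$$\Pr\bigl[\mathcal R_j^{\tau^*}\ (\kappa_j,n\sigma)\text{-captures }\phi_j\bigr]\ge\pi-1/n.\tag{5}$$

Fix all tables except $Z_j$. This fixes $\phi_j$. By Lemma 4.2(i), it also makes $E$ a Borel function of $\mathcal M_j^\tau$.

We will apply Lemma 4.6 at most $n^2$ times, with $z=Z_j$. Each exceptional event has probability at most
$$\Lambda^{O(1)}\theta/\sigma^2=\Lambda^{O(1)+7-2C}.$$
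We choose $C$ so that this is at most $n^{-3}$. It then suffices to show that capture holds whenever $\operatorname{dist}(\phi_{j+1},E)\le\eta$ and no exceptional event occurs. Averaging over the fixed tables gives (5).

**Step 2.1: The case $u_j=\mathsf S$.** Here $\tau^*=\tau$. For $I\subseteq[D]$, write $\partial_I$ for the mixed partial derivative in the coordinates of $I$.

**Lemma 4.8.** *Let $f(P)=\langle\omega,\mu(P)\rangle$ for a unit vector $\omega\in\mathbb R^{2^D}$, and let $0<\theta<1$. Suppose that $P\in[0,1]^D$ and $|f(P)|\le(\theta/4)^D$. Then there are $I\subseteq[D]$ and $a\notin I$ such that*
$$|\partial_If(P)|<\theta\,|\partial_{I\cup\{a\}}f(P)|.$$

*Proof.* The values of $f$ at the vertices of the cube are the entries of $\omega$. One of them has absolute value at least $2^{-D/2}$. Since $f$ is multilinear, its Taylor expansion at $P$ has $2^D$ terms. Hence some $I^*$ satisfies $|\partial_{I^*}f(P)|\ge2^{-3D/2}>4^{-D}$.

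It follows that $|f(P)|<\theta^{|I^*|}|\partial_{I^*}f(P)|$. Add the elements of $I^*$ to the empty set one at a time. The stated inequality must hold at one of these steps. ∎

For each possible value of $E$, choose a unit vector $\omega\perp E$. If $\operatorname{dist}(\phi_{j+1},E)\le\eta$, then
$$|f(P_j)|\le\eta\le(\theta/4)^{D_j},$$
because $D_j\le\log n=\gamma_j$. Lemma 4.8 supplies a pair $(I,a)$. Viewed as a function of coordinate $a$ alone, $\partial_If$ is affine with nonzero slope, and its root is within $\theta$ of $P_j(a)$.

There are at most $D_j2^{D_j}\le n^2$ pairs $(I,a)$. For each of them, let $\alpha$ be this root, or $0$ if the slope vanishes. Then $\alpha$ is a Borel function of
$$\mathcal M=\bigl(\mathcal M_j^\tau,\ (P_j(a'))_{a'\ne a}\bigr).$$
Apply Lemma 4.6 to $\mathcal M$ with $\nu=e_a\phi_j^\top$, where $e_a$ is a standard basis vector. Note that $\langle\nu,Z_j\rangle=P_j(a)$.

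Outside the exceptional events, the pair supplied by Lemma 4.8 has $e_a\phi_j^\top$ within $\sigma$ of
$$\mathcal R_j^\tau+\operatorname{span}\{e_{a'}\phi_j^\top:a'\ne a\}.$$
So some $\lambda$ with $\lambda(a)=1$ satisfies $\operatorname{dist}(\lambda\phi_j^\top,\mathcal R_j^\tau)\le\sigma\le\sigma\|\lambda\|$. This proves (5) with $\kappa_j=1$.

**Step 2.2: The case $u_j=\mathsf F$.** For each possible value of $E$, choose orthonormal vectors $\lambda_1,\dots,\lambda_{D_j/2}$ orthogonal to $E$. If $\operatorname{dist}(\phi_{j+1},E)\le\eta$, then
$$|\langle\lambda_i\phi_j^\top,Z_j\rangle|=|\langle\lambda_i,P_j\rangle|\le D_j\eta\le\theta.$$
For each $i$, apply Lemma 4.6 to $\mathcal M_j^\tau$ with $\nu=\lambda_i\phi_j^\top$ and $\alpha=0$. Outside the exceptional events, every $\lambda$ in the span $U_0$ of the $\lambda_i$ satisfies
$$\operatorname{dist}(\lambda\phi_j^\top,\mathcal R_j^\tau)\le n\sigma\|\lambda\|.$$

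The rounds $\tau^*+1,\dots,\tau$ are all linear. So $\mathcal R_j^\tau$ is an orthogonal sum $\mathcal R_j^{\tau^*}\oplus\mathcal Q$, where by (1)
$$\dim\mathcal Q\le|v|(w^2+w)\le q/4\le D_j/4.$$
The vectors $\lambda\in U_0$ with $\lambda\phi_j^\top\perp\mathcal Q$ form a subspace of dimension at least $D_j/4$. For these vectors, $\lambda\phi_j^\top$ is at the same distance from $\mathcal R_j^{\tau^*}$ as from $\mathcal R_j^\tau$. This proves (5) with $\kappa_j=D_j/4$.

**Step 3: Confining the previous feature vector.** A small gradient space can capture only vectors that lie near one small subspace.

**Lemma 4.9.** *Let $\mathcal R\subseteq\mathbb R^{D\times N}$ have dimension $B$. All vectors that it $(\kappa,\delta)$-captures lie within $(B+1)\delta$ of a single subspace of dimension at most $B/\kappa$.*

*Proof.* The captured vectors form a compact set. Put $t=\lfloor B/\kappa\rfloor+1$. If they span fewer than $t$ dimensions, we are done.

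Otherwise choose captured vectors $\psi_1,\dots,\psi_t$ that span a parallelepiped of maximal volume. Let $U_1,\dots,U_t$ be their subspaces from Definition 4.7. Let $E_i$ be the span of the chosen vectors other than $\psi_i$, and put $\rho_i=\operatorname{dist}(\psi_i,E_i)>0$. By maximality, every captured vector is within $\rho_i$ of $E_i$. It remains to find an index with $\rho_i\le t\delta$.

Since $t\kappa>B$, there are $\lambda_i\in U_i$, not all zero, such that $T=\sum_i\lambda_i\psi_i^\top$ is orthogonal to $\mathcal R$. Choose $i$ with $\|\lambda_i\|$ largest. Then
$$\|T\|=\operatorname{dist}(T,\mathcal R)\le t\delta\|\lambda_i\|.$$
Now apply $T$ to the unit vector along the component of $\psi_i$ orthogonal to $E_i$. The result is $\rho_i\lambda_i$, so $\|T\|\ge\rho_i\|\lambda_i\|$. Hence $\rho_i\le t\delta$. ∎

Suppose that $j\ge2$. By Lemma 4.2(ii), $\mathcal R_j^{\tau^*}$ is a Borel function of $\mathcal V_{j-1}^{\max(\tau^*-1,0)}$. This is trivially true as well when $\tau^*=0$.

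Round $\mathcal R_j^{\tau^*}$ to a subspace of the same dimension in a finite net, moving its projection matrix by at most $\sigma$ in operator norm. On the event in (5), the rounded space $(\kappa_j,2n\sigma)$-captures $\phi_j$.

Apply Lemma 4.9 to each space in the net. By (2), we obtain a subspace of dimension at most $N_j/2$ that is a Borel function of the view and takes finitely many values. On the event in (5), its distance from $\phi_j$ is at most $2n^2\sigma\le\Lambda^{-s}$. This proves Lemma 4.4(i).

For part (ii), recall that $\phi_1=1$ and $n\sigma<1$. The zero space therefore cannot $(\kappa_1,n\sigma)$-capture $\phi_1$. The probability in (5) is positive, so $\tau^*\ge1$. This completes the proof of Lemma 4.4. ∎

## 5 Lower bound for arbitrary MLPs

We now prove the lower bound of Theorem 1.3. We use the finite-precision convention of [4, 21], under which the contribution of a block to the attention output of one later token is described by $2Hdp$ bits. Call this contribution a *reply*.

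Let $W$ be a large integer, and put
$$T=10^4W,\qquad M_3=600W,\qquad M_2=10^4(T+4)WM_3,\qquad M_1=3WM_2M_3.$$
Then $n=\Theta(W^5)$. Suppose that a three-layer Transformer with $2Hdp\le W$ is always correct. The *deficiency* of a set of tables is the logarithm of the reciprocal of its density.

**Step 1: Fixing the first layer.** A first-layer query depends only on a position and the symbol there. There are at most $2M_2M_3$ such pairs after $f$, at most $3M_3$ after $g$, and one after $h$. Fix the replies of each table to all these queries to their most common values. This leaves sets $\mathcal F,\mathcal G,\mathcal H$ of deficiency at most $2WM_2M_3$, $3WM_3$ and $W$, respectively.

The deficiency of $\mathcal F$ is less than $M_1$. So for some $x$, the set $Y=\{f(x):f\in\mathcal F\}$ has more than $M_2/2$ elements. Fix this $x$. For each $y\in Y$, keep one table $f\in\mathcal F$ with $f(x)=y$.

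After layer 1, the vectors in the block of $g$ depend only on $g$, and those in the block of $h$ depend only on $h$. The vector of the last token is constant.

**Step 2: Describing the other two layers.** Fix also the second-layer replies of $g$ and $h$ to the last token. The deficiencies of $\mathcal G$ and $\mathcal H$ are now at most $4WM_3$ and $2W$. Let $U(g,h)$ be the second-layer replies from the block of $g$ to the block of $h$. They have at most $WM_3$ bits in total.

After layer 2, the last token depends only on $y$, the block of $g$ only on $(y,g)$, and the block of $h$ only on $(y,h,U)$. The output is therefore a function of $y$ and two third-layer replies
$$\alpha(y,g)\qquad\text{and}\qquad\beta(y,h,U(g,h)),$$
each of at most $W$ bits.

**Step 3: Decoupling the two replies.** Draw $y\in Y$, $g\in\mathcal G$ and $h_1,\dots,h_T\in\mathcal H$ independently and uniformly. Put
$$S_t=(h_t,U(g,h_t)),\qquad \Gamma=(\alpha(y,g),g(y)).$$
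The entropy of $\Gamma$ is at most $W+\log M_3\le2W$. By the chain rule, some $t\le T$ satisfies
$$\mathrm I(\Gamma;S_t\mid\Xi)\le2W/T,\qquad\text{where }\Xi=(y,S_1,\dots,S_{t-1}).$$

Draw $S'=(h',U')$ from the law of $S_t$ given $\Xi$, conditionally independently of $\Gamma$. Let $\beta'=\beta(y,h',U')$. By Pinsker's inequality, $(\Xi,\Gamma,S')$ and $(\Xi,\Gamma,S_t)$ are within total variation distance $0.01$. So the output computed from $(y,\alpha,\beta')$ equals $h'(g(y))$ with probability at least $0.99$.

**Step 4: Bounding the success probability.** The table $h'$ is uniform on $\mathcal H$ and independent of $\Xi$. Hence $\mathrm H(h'\mid\Xi,\beta')\ge M_3-3W$. For given values of $(\Xi,\beta')$, call $z\in[M_3]$ *biased* if $h'(z)$ has conditional entropy at most $1/2$. The expected fraction of biased positions is at most $6W/M_3=0.01$.

Next, $\mathrm H(g\mid S_1,\dots,S_{t-1})\ge M_2\log M_3-(T+4)WM_3$, and $y$ is independent of these variables. Subadditivity of entropy gives
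$$\mathrm H(g(y)\mid\Xi,\beta')=\mathrm H(g(y)\mid\Xi)\ge\log M_3-\frac{(T+4)WM_3}{|Y|}\ge\log M_3-2\cdot10^{-4}.$$
By Pinsker's inequality again, $g(y)$ is a biased position with probability at most $0.02$.

Given $(\Xi,\beta')$, the table $h'$ is independent of $\Gamma$. When $g(y)$ is not biased, any guess for $h'(g(y))$ made from $(\Xi,\Gamma,\beta')$ is therefore correct with probability at most $0.9$. The total success probability is at most $0.92$, which contradicts Step 3. ∎

## 6 Conclusion

For regular hybrids of full and plain linear attention, a layout can be simulated cheaply only by inserting layers and by replacing linear layers with full ones. Linear layers cannot stand in for a full layer, in line with [21]. In the other direction, removing a linear layer can cost one extra full layer, and these costs add up.

The general theorem requires regularity and polylogarithmically many bits of accuracy. An arbitrary MLP can hash the low-order bits of its input, and our gradient argument does not survive this. We have not proved that $L+1$ linear layers beat $L$ full layers with arbitrary MLPs when $L\ge4$. Whether the same order governs simulation to constant error also remains open.

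## A Upper bounds

**Proof of Theorem 1.1(a).** We maintain the following invariant. Before layer $j$, the token holding $Z_j(a,b)$ also holds $\phi_j(b)$. This is true for $j=1$, since $\phi_1=1$. Every token keeps its own input throughout.

Suppose that $u_j=\mathsf S$. Token $(a,b)$ of table $j$ adds $Z_j(a,b)\phi_j(b)e_a\in\mathbb R^{D_j}$ to the state, and all other tokens add zero. Every token after table $j$ then sees the state $P_j$. A token in column $b'$ of the next table clips this vector to $[0,1]^{D_j}$ and computes the coordinate $\mu(P_j)(b')$. If $j=k$, the last token selects coordinate $a^*$. The layer is a prefix sum. Up to the known factor $i$, this is kernel linear attention with a constant feature map.

Suppose that $u_j=\mathsf F$. Let $\operatorname{bin}(a)\in\{\pm1\}^{\log D_j}$ encode the row $a$. Token $(a,b)$ of table $j$ has key $\operatorname{bin}(a)$ and value $Z_j(a,b)\phi_j(b)$. All other tokens have key and value zero. A token that needs $P_j(a')$ uses the query $\zeta\operatorname{bin}(a')$, for a scale $\zeta$ chosen below. Here $a'$ is its column in the next table, or $a^*$ if $j=k$.

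The tokens of row $a'$ have equal scores, which exceed all other scores by at least $\zeta$. The attention output is thus within $ne^{-\zeta}$ of $P_j(a')/N_j$. Rescaling it gives the required feature or the answer.

All vectors have dimension $O(\log n)$. Each layer multiplies earlier errors by at most $n^{O(1)}$, so $\zeta=p+O(\log n)$ gives error at most $2^{-p}$. The position-wise maps use only affine maps, clipping, and products of $O(\log n)$ clipped numbers. Such a product is bounded by 1 and is $O(\log n)$-Lipschitz. By Appendix B, the maps are $n$-regular. ∎

For $u=\mathsf S^k$ with $k\ge2$, the first layer can also copy $Z_k$ to the last token if the width is $O(q^2\log q)=\tilde O(n^{2/k})$. Then $k-1$ layers suffice. So the exponent in Theorem 1.1(b) has the right order in $k$ for this task.

**Upper bound in Theorem 1.3.** The first prefix sum broadcasts $x$. In each of the next three layers, the addressed entry of the current table contributes its value and all other tokens contribute zero. Each token holds $O(1)$ numbers of $O(\log n)$ bits. ∎

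**Proof of Proposition 1.2.** An inserted layer uses $g_i(x,y)=x$. To replace a plain linear layer by a full one, let the preceding position-wise map append $b_i(x_i)$ to $x_i$. A head with $Q=0$ that reads the appended coordinates returns $h_i/i$. The next position-wise map multiplies this by $i$ and applies the original $g_i$. These changes preserve regularity, with a larger constant $c$. ∎

## B Deferred proofs

**Standard MLPs are regular.** Affine maps whose dimensions and coefficients are at most $\Lambda$ are regular, as are products of two coordinates. For the other ingredients we use two classical results.

- Newman [13] showed that $|x|$ is within $3e^{-\sqrt N}$ on $[-1,1]$ of a rational function of degree $O(N)$. After rescaling, this covers ReLU and clipping.
- Suppose that a function is holomorphic and bounded by $B$ within distance $\delta\le1$ of $[-1,1]$. Bernstein's theorem [18, Chapter 8] approximates it on $[-1,1]$ within $O(B/\delta)e^{-\Omega(\delta N)}$ by a polynomial of degree $N$. After rescaling, this covers sigmoid, tanh, softplus, SiLU and GELU. It also covers $e^{-x}$, $(x+1/\Lambda)^{-1}$ and $(x+1/\Lambda)^{-1/2}$ on nonnegative arguments, which occur in gates and normalization.

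A composition of constantly many regular maps of dimension at most $\Lambda$ is regular, with a larger constant $c$. To see this, approximate each inner map within $2^{-t^2}$ and apply the Lipschitz bound of the outer map.

**Proof of Lemma 3.1.** By induction over the layers, all hidden vectors, attention scores and recurrent states are bounded by $\Lambda^{O(1)}$ on valid inputs. For the states, this uses the bound on products of transition matrices. Choose $t=\Lambda^{O(1)}$ to be at least $\Lambda^2$ and at least twice all these bounds.

Replace every regular map by its rational approximant on $[-t,t]^a$. Replace $\exp$ by a Taylor polynomial of degree $O(t)$ that has relative error at most $2^{-t}$ on $[-t,t]$.

Suppose that the inputs of a layer have error $\epsilon\le t^{O(1)}2^{-t}$. We claim that its outputs have error $t^{O(1)}(\epsilon+2^{-t})$.

- In a full layer, each unnormalized attention weight changes by a factor $1\pm t^{O(1)}(\epsilon+2^{-t})$, and each value changes by $t^{O(1)}\epsilon$.
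- In a linear layer, $A_i$ and $b_i$ change by at most some $\delta=t^{O(1)}(\epsilon+2^{-t})$. Writing tildes for the new quantities,
$$\tilde h_i-h_i=A_i(\tilde h_{i-1}-h_{i-1})+(\tilde A_i-A_i)\tilde h_{i-1}+(\tilde b_i-b_i).$$
Unrolling gives $\|\tilde h_i-h_i\|\le n\Lambda\delta\,(1+\max_{i'<i}\|\tilde h_{i'}\|)$. By induction on $i$, this is at most $t^{O(1)}\delta$.

In both cases the Lipschitz bound and the approximation error of $g_i$ give the claim. The final error is thus $t^{O(1)}2^{-t}\le2^{-\Lambda}$. All arguments stay inside the cubes and all attention denominators stay positive, so no pole occurs.

The same estimates apply when the inputs, hidden vectors, attention outputs and states are rounded to multiples of $2^{-p}$. This gives the rounding bound stated in Section 2.2.

It remains to distribute the rational network among the players. Player $j\le k$ runs the tokens of table $j$. Player $k+1$ runs one copy of the last token for each value of $a^*$, and these copies do not interact.

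In a full layer, a player sends each later token the partial numerators and denominators from its block. These are $H(d+1)\le2w$ numbers. In a linear layer, it sends the affine map that its block applies to the state, which has $w^2+w$ coefficients. From these messages each player can compute its new vectors.

Every local map is a constant-depth composition of the approximants, divisions, and polynomials of degree $n^{O(1)}$ in $n^{O(1)}$ variables. Its degree is therefore $\Lambda^{O(1)}$. ∎
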